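# Learning a restricted mean by loss minimization requires learning the whole survival curve

Claude

*Autonomous unpublished manuscript*

**Abstract**: Studies with censored outcomes often summarize a treatment effect by a weighted difference in restricted mean survival time (RMST). This is one number, yet the learners used to estimate it usually fit a complete hazard function for every patient. Inverse weighting avoids that fit by estimating the censoring law first and the restricted mean second. We ask whether a single loss function can also avoid it, and prove that no regular loss can. If the minimizer of such a loss yields the weighted RMST contrast at one restriction time, then, given the censoring law, it determines the conditional survival curves of both arms at all earlier times. The parameter may be infinite-dimensional and may include a censoring model. The conclusion fails for survival probabilities and in discrete time. We also determine what must be learned under competing risks. Without any smoothness assumption, we show that the only finite sets of moments that can be learned jointly with the censoring law are those equivalent to survival probabilities. Finally, we find the exact order of the error that a bounded joint loss for the RMST must incur.

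## 1 Introduction

Xu et al. (2023) construct debiased machine learning estimators of weighted contrasts in RMST and in cause-specific restricted mean time lost (RMTL). Their Remark 1 says that the time-to-event nuisance functions have to be derived from fitted hazards. They support this by listing drawbacks of several direct regressions, which leaves open whether a better loss function would do. Without censoring, squared error learns the conditional RMST and nothing else. With censoring, one can fit the censoring law and then regress an inverse weighted response (Leurgans, 1987), but this takes two stages. A single loss would allow joint training. It would also allow candidates to be compared on validation data without first trusting a censoring model.

Work on loss functions for censored data has mostly concerned predictions of an entire distribution. Rindt et al. (2022) show that the censored log-likelihood is proper and that several popular scores are not. Jonkers et al. (2026) construct proper scores when the censoring law is correctly specified. Han et al. (2021) observe that the sum of the inverse weighted Brier scores for failure and censoring is improper, and replace minimization by a game. Taggart et al. (2026) study means and quantiles under a fixed, known censoring time. None of these works determines what an arbitrary loss must learn when censoring is unknown.

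In other settings, such questions belong to the theory of elicitation. The laws that share a risk minimizer form a convex set (Osband, 1985), and symmetry of the Hessian imposes further constraints (Fissler and Ziegel, 2016). Frongillo and Kash (2021) show that strictly concave functionals such as entropy require learning the whole distribution. Their argument does not apply here, because the RMST is linear once the censoring law is fixed. The closest results concern functionals that solve estimating equations but minimize no loss. Fissler and Hoga (2024) prove this for systemic risk measures and propose lexicographic scores. Jia (2026) shows that the gap between the number of equations and the number of outputs a loss needs is unbounded across central moments. We show that for the RMST the gap is as large as it can be. Beyond the censoring law, estimating equations need one number, whereas a regular loss needs every conditional survival curve.

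Competing risks behave differently. A regular loss for the RMTL whose minimizer is free of the censoring law must learn the all-cause hazard and the hazard of the cause of interest. These are the two failure hazards that Xu et al. fit. A loss that also learns the censoring law can omit the all-cause hazard.

Section 2 sets out the model and defines regular learners. Section 3 states what they must learn and gives losses showing that the statements are sharp. Section 4 removes the smoothness assumptions for linear summaries. Section 5 applies the results to nuisance estimation, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Data and Estimands

### 2.1 Notations

Let $X$ denote covariates, $A\in\{0,1\}$ treatment, $T$ the failure time, $J\in\{1,\ldots,j^*\}$ its cause, and $C$ the censoring time, with $(T,J)\perp\!\!\!\perp C\mid A,X$. Fix a restriction time $\tau>0$. We observe $O=(X,A,\widetilde T,\widetilde J)$, where $\widetilde T=\min(T,C,\tau)$, and $\widetilde J=J$ if a failure is seen before $\tau$ and $\widetilde J=0$ otherwise. The processes $N_j$, $N=\sum_{j\ge1}N_j$ and $N^C$ count observed cause-$j$ failures, all observed failures, and censoring before $\tau$. The at-risk process is $R(t)=I(\widetilde T\ge t)$.

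The following functions are conditional on $(A,X)$, which we suppress. The cause-specific, all-cause and censoring hazards are $\lambda_j$, $\lambda$ and $\lambda^C$. The survival functions of $T$ and $C$ are $S$ and $G$, and the cumulative incidence function is $F_j(t)=\int_0^tS\lambda_j$.

We treat the law of $(X,A)$ as known, which only makes learning easier. The model $\mathcal M$ consists of all laws of $O$ whose hazards $\lambda_1,\ldots,\lambda_{j^*},\lambda^C$ are bounded above and away from zero. The bounds may depend on the law. Put
$$
Y=SG,\qquad p_0=\lambda^CY,\qquad p_j=\lambda_jY,\qquad\text{so that}\quad Y(t)=1-\sum_{j\ge0}\int_0^tp_j .
$$
The law of $O$ is affine in the subdensities $p_j$. Conversely, any bounded $p_0,\ldots,p_{j^*}$ define a member of $\mathcal M$ if they and $Y(\tau)$ are bounded away from zero. Hence $\mathcal M$ is convex. Any bounded perturbation $(u_0,\ldots,u_{j^*})$ of the subdensities defines a *direction* $U$, with $P+\epsilon U\in\mathcal M$ for small $|\epsilon|$.

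### 2.2 Estimands and learners

For a propensity score $0<\pi(a\mid X)<1$ and a tilting function $h(X)>0$, define the signed balancing weight
$$
w=\frac{(2A-1)h(X)}{\pi(A\mid X)E\{h(X)\}} .
$$
We assume that $w$ is bounded. This holds for overlap weights, and for any bounded $h$ under strict positivity. The estimands of Xu et al. (2023), and the corresponding survival contrast, are
$$
\psi^{\mathrm{RMST}}=E\Big(w\int_0^\tau S\Big),\qquad
\psi_j^{\mathrm{RMTL}}=E\Big(w\int_0^\tau F_j\Big),\qquad
\psi^{S}=E\{wS(\tau)\}.
$$
They have a causal interpretation under consistency and conditional ignorability.

A *learner* consists of an open subset $\Theta$ of a normed space, a loss $\ell(\theta,O)$ that is integrable under every $P\in\mathcal M$, and a link $g:\Theta\to\mathbb R$. Its risk is $L(\theta,P)=E_P\,\ell(\theta,O)$. We call the learner *regular for $\psi$* if the following hold for every $P\in\mathcal M$.

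**Assumption 1.** (Smoothness) $L(\cdot,P)$ is twice Fréchet differentiable, and $g$ is Fréchet differentiable.

**Assumption 2.** (Stability) $L(\cdot,P)$ has a unique minimizer $\theta_P$, and $\epsilon\mapsto\theta_{P+\epsilon U}$ is differentiable at zero for every direction $U$.

**Assumption 3.** (Calibration) For some $c_P>0$ and all $\theta$ near $\theta_P$,
$$
L(\theta,P)-L(\theta_P,P)\ge c_P\{g(\theta)-\psi(P)\}^2 .
$$

Here $\theta$ stands for the fitted functions, so uniqueness concerns predictions and not, say, network weights. Assumption 3 implies $g(\theta_P)=\psi(P)$. It is the usual inequality by which a bound on excess risk yields a convergence rate. The assumptions cover classical M-estimation on a Hilbert space with a convex $C^2$ risk, a coercive Hessian at the minimizer, and a differentiable link satisfying $g(\theta_P)=\psi(P)$. In that case Assumptions 2 and 3 follow from the implicit function theorem and Taylor's formula. We require neither convexity nor an invertible Hessian.

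## 3 What a regular learner must learn

### 3.1 Restricted mean survival time

**Theorem 1.** *Consider a learner that is regular for $\psi^{\mathrm{RMST}}$. If $P,Q\in\mathcal M$ have the same censoring law and $\theta_P=\theta_Q$, then almost surely*
$$
S_P(t\mid A,X)=S_Q(t\mid A,X)\qquad\text{for all }t\in[0,\tau].
$$
*In particular, $\theta_P$ alone determines the conditional survival curves if it either determines $G$ or does not depend on $G$.*

The proof examines the sensitivity of $\psi^{\mathrm{RMST}}$ to a perturbation of the censoring. Along the segment from $P$ to $Q$, this sensitivity must be the Cauchy transform of a finite measure. That is possible only if, whenever the two survival curves meet, the remaining areas under them are equal. The curves meet at time zero, and Rolle's theorem then forces them to coincide.

**Remark 1.** Continuous time is essential. Suppose that failure before $\tau$ can occur only at $t_1<t_2<\tau$, and censoring only at a time $c\in(t_1,t_2)$. Then
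$$
\int_0^\tau S=t_1+\frac{E\{(t_2-t_1)I(\widetilde T>c)+(\tau-t_2)I(\widetilde T>t_2)\mid A,X\}}{P(\widetilde T>c\mid\widetilde T\ge c,A,X)} .
$$
A sum of two squared error losses learns the numerator and the denominator without separating $S(t_1)$ from $S(t_2)$.

### 3.2 Competing risks

**Theorem 2.** *Let $j^*\ge2$. Consider a learner that is regular for $\psi_j^{\mathrm{RMTL}}$, and let $\theta_P=\theta_Q$.*

*(i) If $P$ and $Q$ have the same $G$ and the same $S$, then they have the same $F_j$ on $[0,\tau]$, almost surely.*

*(ii) If the minimizer does not depend on the censoring law, then $P$ and $Q$ have the same $\lambda$ and the same $\lambda_j$, almost everywhere.*

### 3.3 Losses that learn nothing more

For a bounded function $\alpha(t,A,X)$, define the least squares contrast for counting processes (see, for example, Reynaud-Bouret, 2006),
$$
q(\alpha;N,R)=\int_0^\tau R(t)\alpha(t)^2\,\mathrm dt-2\int_0^\tau\alpha(t)\,\mathrm dN(t).
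$$

**Theorem 3.** *Let $\alpha(t,A,X)$, $\beta(t,A,X)$ and $y(A,X)$ range over $L^\infty$. With suitable links, each loss in Table 1 is regular for the stated estimands and has the stated minimizer.*

Table 1: Three regular learners.

| | Loss | Minimizer | Estimands |
|---|---|---|---|
| (a) | $q(\alpha;N,R)+q(\beta;N_j,R)$ | $(\lambda,\lambda_j)$ | $\psi^{\mathrm{RMST}}$, $\psi_j^{\mathrm{RMTL}}$ |
| (b) | $q(\alpha;N^C,R)+\{R(\tau)-y\}^2$ | $(\lambda^C,\,S(\tau)G(\tau))$ | $\psi^S$ |
| (c) | $q(\alpha;N^C,R)+q(\beta;N_j,1)$ | $(\lambda^C,\,GF_j')$ | $\psi_j^{\mathrm{RMTL}}$ |

Loss (a) learns exactly what Theorem 2(ii) requires. Loss (b) learns only $G$ and $S(\tau)$, so Theorem 1 fails for a survival probability. Loss (c) regresses a counting process directly and learns only $G$ and $F_j$. The hypothesis of Theorem 2(ii) therefore cannot be dropped.

## 4 Properties without smoothness

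In this section there is one arm, one cause and no covariates. The loss is arbitrary, but the summary to be learned is linear in the distribution of $T$.

### 4.1 Exact consistency

A loss is *strictly consistent* for a summary $\theta_P$ if, for every $P\in\mathcal M$, its risk is finite and uniquely minimized at $\theta_P$.

**Theorem 4.** *(i) Let $f_1,\ldots,f_k$ be bounded measurable functions on $[0,\tau]$, shifted so that $f_i(\tau)=0$. There is a strictly consistent loss for*
$$
\big(G,\ Ef_1(T\wedge\tau),\ldots,Ef_k(T\wedge\tau)\big)
$$
*if and only if the span of the $f_i$ in $L^\infty[0,\tau]$ has a basis of indicators $1_{[0,t]}$.*

*(ii) Let $\mathcal T\subseteq[0,\tau]$ be closed, with $\tau\in\mathcal T$. There is a strictly consistent loss for $G$ together with the RMSTs at the restriction times in $\mathcal T$ if and only if $\mathcal T=[0,\tau]$.*

The condition in (i) says that the moments are equivalent to finitely many survival probabilities. Thus no finite set of auxiliary moments makes the RMST learnable jointly with $G$.

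### 4.2 Approximate consistency

One can imitate the two-stage method by giving the censoring loss a large weight. The next theorem shows that this device is optimal up to constants.

Fix $\kappa>1$, and let $\mathcal M_\kappa$ consist of the laws with both hazards in $[1/\kappa,\kappa]$. A candidate is a pair $\theta=(G,r)$, where $G$ has its hazard in the same range and $r\in[0,\tau]$. The truth is $\theta_P=(G_P,r_P)$, with $r_P=\int_0^\tau S_P$. Define the *defect* of a loss by
$$
\delta(\ell)=\sup_{P\in\mathcal M_\kappa}\ \sup_{\theta=(G,r)}\big[(r-r_P)^2-\{L(\theta,P)-L(\theta_P,P)\}\big].
$$
It is the largest amount by which a risk comparison with the truth understates the squared RMST error.

**Theorem 5.** *There are constants $0<c_1\le c_2<\infty$, depending only on $\kappa$ and $\tau$, such that for every $M\ge1$,*
$$
\frac{c_1}{M}\le\inf_{|\ell|\le M}\delta(\ell)\le\frac{c_2}{M}.
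$$

## 5 Application

Suppose that a nuisance learner outputs a function $m_\theta(A,X)$, and that its excess risk bounds a positive multiple of $E\{m_\theta-\int_0^\tau S\}^2$. By the Cauchy–Schwarz inequality, Assumption 3 holds for $\psi^{\mathrm{RMST}}$ with $g(\theta)=E(wm_\theta)$. The same reasoning applies to a learner that outputs only the conditional RMST difference between the arms. Under Assumptions 1 and 2, either learner determines the survival curves of both arms once $G$ is given. This holds in a randomized trial, and overlap weighting does not change it.

In contrast, the estimating equations
$$
E\{\mathrm dN^C(t)-R(t)\lambda^C(t)\,\mathrm dt\mid A,X\}=0,\qquad
E\Big\{w\int_0^\tau\frac{R(t)}{G(t)}\,\mathrm dt\Big\}=\psi^{\mathrm{RMST}}
$$
identify $(G,\psi^{\mathrm{RMST}})$ with no outcome model. Theorem 1 shows that no regular learner has this pair as its minimizer, in any parametrization.

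For regular learners based on one loss, Remark 1 of Xu et al. (2023) is therefore correct for the RMST, in the sense that the hazard cannot be left unlearned. For survival probabilities and for the RMTL, losses (b) and (c) show that it can.

## 6 Discussion

These results concern population risks. They do not bound the sampling error of estimators of $\psi^{\mathrm{RMST}}$, and they do not affect the validity of two-stage or debiased estimators.

Two questions remain open. Theorem 1 allows arbitrary parameters but assumes regularity, whereas Theorem 4 allows arbitrary losses but treats linear summaries. We do not know what holds when both restrictions are removed. We also do not know whether a regular learner that retains only part of the censoring law must determine $S$ without being given the rest.

# Supplementary Material

## A Proof of Theorems

Given $P_{-1},P_1\in\mathcal M$, write $P_s=\{(1-s)P_{-1}+(1+s)P_1\}/2$.

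### A.1 Lemma 1

The first lemma uses the fact that the Hessian of the risk is affine along a segment of laws with a common minimizer. A related fact is classical in the study of developable hypersurfaces (Hartman and Nirenberg, 1959).

**Lemma 1.** *Let a learner be regular for $\psi$, and let $\theta_{P_{-1}}=\theta_{P_1}$. For every direction $U$ there is a finite signed measure $\mu$ on $[-1,1]$ such that*
$$
\frac{\mathrm d}{\mathrm d\epsilon}\psi(P_s+\epsilon U)\Big|_{\epsilon=0}=\int\frac{\mu(\mathrm dz)}{1+sz},\qquad|s|<1. \tag{1}
$$

Proof of Lemma 1: The risk is linear in $P$, so the common minimizer $\theta^*$ minimizes $L(\cdot,P_s)$ for all $|s|\le1$. Its Hessian $K_s$ at $\theta^*$ is therefore a nonnegative symmetric bilinear form, and $K_s=K_0+s\dot K$ for a symmetric form $\dot K$. Taking $s=\pm1$ gives $|\dot K(e,e)|\le K_0(e,e)$ for every vector $e$.

Let $\mathbb H$ be the Hilbert space obtained from the semi-inner product $K_0$ by factoring out its null space and completing. By polarization, $\dot K(e,e')=\langle De,e'\rangle$ for a self-adjoint operator $D$ on $\mathbb H$ with $\|D\|\le1$. Expanding Assumption 3 at $P_0$ gives
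$$
K_0(e,e)\ge2c_{P_0}\{g'(\theta^*)e\}^2 .
$$
Hence $g'(\theta^*)e=\langle\xi,e\rangle$ for some $\xi\in\mathbb H$.

Since $U$ is a multiple of a difference of two laws in $\mathcal M$, the function $L(\cdot,U)$ is defined and twice differentiable. Fix $|s|<1$, and let $e_s$ be the derivative of $\theta(\epsilon)=\theta_{P_s+\epsilon U}$ at zero. Differentiating the first-order condition
$$
L'\{\theta(\epsilon),P_s\}+\epsilon L'\{\theta(\epsilon),U\}=0
$$
gives $K_s(e_s,\cdot)=-L'(\theta^*,U)$. The right side does not depend on $s$, so $(I+sD)e_s=e_0$ in $\mathbb H$. As $\psi(P)=g(\theta_P)$, the left side of (1) equals
$$
\langle\xi,e_s\rangle=\langle\xi,(I+sD)^{-1}e_0\rangle .
$$
The spectral theorem for $D$ gives (1). ∎

### A.2 Lemma 2

For a set of causes $\mathcal J$, put
$$
f=S\sum_{j\in\mathcal J}\lambda_j,\qquad B(t)=\int_t^\tau(\tau-u)f(u)\,\mathrm du .
$$
If $P_{-1}$ and $P_1$ have the same $G$, then $P_s$ has censoring law $G$, and its failure law is the corresponding mixture. We may thus write $S_s=S+sv$ and $B_s=B+sb$, where functions without the subscript $s$ refer to $P_0$.

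**Lemma 2.** *Let a learner be regular for $\psi=E\{wB(0)\}$. Suppose that $P_{-1}$ and $P_1$ have the same minimizer and the same censoring law. Then, almost surely, $b(t)=0$ at every $t\in[0,\tau]$ where $v(t)=0$.*

Proof of Lemma 2: Put $\rho=v/S$. This function is Lipschitz in $t$, and $|\rho|<1$ because $S\pm v>0$. For bounded measurable $\eta(t,A,X)$, let $\zeta(t)=\int_0^t\eta$. Define a direction $U$, which does not depend on $s$, by
$$
u_j=\zeta p_j\quad(j\ge1),\qquad u_0=\zeta p_0-\eta Y .
$$
Since $\sum_{j\ge0}u_j=-(\zeta Y)'$, the law $P_s+\epsilon U$ has at-risk probability $GW$, where $W=S_s+\epsilon\zeta S$. Its hazard for the causes in $\mathcal J$ is $(f_s+\epsilon\zeta f)/W$, and its all-cause hazard is $(-W'+\epsilon\eta S)/W$. Its survival function is therefore $W\exp(-\epsilon\int_0^t\eta S/W)$, and its failure density for $\mathcal J$ is
$$
(f_s+\epsilon\zeta f)\exp\Big(-\epsilon\int_0^t\frac{\eta S}{W}\Big).
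$$
The derivative of this density at $\epsilon=0$ is $\zeta f-f_s\int_0^t\eta/(1+s\rho)$. All terms are uniformly bounded, so we may multiply by $w(\tau-t)$, integrate, and use Fubini's theorem:
$$
\frac{\mathrm d}{\mathrm d\epsilon}\psi(P_s+\epsilon U)\Big|_{\epsilon=0}
=E\Big\{w\int_0^\tau\eta\Big(B-\frac{B+sb}{1+s\rho}\Big)\Big\}
=E\Big\{w\int_0^\tau\eta\,\frac{s(\rho B-b)}{1+s\rho}\Big\}.
$$

Choose $\eta=\operatorname{sign}\{w(\rho B-b)\}$, and define a finite positive measure on $[-1,1]$ by
$$
\nu(\mathcal Z)=E\Big\{|w|\int_0^\tau|\rho B-b|\,I(\rho\in\mathcal Z)\Big\}.
$$
By Lemma 1,
$$
\int\frac{s\,\nu(\mathrm dz)}{1+sz}=\int\frac{\mu(\mathrm dz)}{1+sz},\qquad|s|<1 .
$$
Comparing coefficients of $s^{k+1}$ gives $\int z^k\,\mathrm d\nu=-\int z^{k+1}\,\mathrm d\mu$ for all $k\ge0$. Polynomials are dense in $C[-1,1]$, so $\nu(\mathrm dz)=-z\,\mu(\mathrm dz)$. Hence $\nu(\{0\})=0$ and $\int|z|^{-1}\mathrm d\nu<\infty$. Since $w\ne0$, it follows that
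$$
\int_0^\tau\frac{|\rho B-b|}{|\rho|}\,\mathrm dt<\infty\quad\text{almost surely}, \tag{2}
$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

Fix $(A,X)$ for which (2) holds, and suppose that $v(t_0)=0$ but $b(t_0)\ne0$. Near $t_0$, the numerator in (2) is bounded away from zero by continuity. The denominator is at most a constant times $|t-t_0|$. The integral then diverges, a contradiction. ∎

### A.3 Proof of Theorem 1

Let $\mathcal J$ contain all causes. Then $B(0)=\tau-\int_0^\tau S$, and $Ew=0$ gives $E\{wB(0)\}=-\psi^{\mathrm{RMST}}$. Lemma 2 thus applies with the link $-g$, $P_{-1}=P$ and $P_1=Q$. Integration by parts gives
$$
b(t)=(\tau-t)v(t)-V(t),\qquad V(t)=\int_t^\tau v .
$$
So, almost surely, $V$ vanishes at every zero of $v=-V'$. Because $v(0)=0$, we have $V(0)=V(\tau)=0$. If $V$ were not identically zero, it would have a nonzero interior extremum, at which $v=0$. Hence $V\equiv0$ and $v\equiv0$.

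If the minimizer determines $G$, then $\theta_P=\theta_Q$ implies that the censoring laws agree. If it does not depend on $G$, we may replace the censoring law of $Q$ by that of $P$. The last assertion follows in both cases. ∎

### A.4 Proof of Theorem 2

For (i), apply Lemma 2 with $\mathcal J=\{j\}$. Since $v\equiv0$, we get $b\equiv0$. Differentiating $b$ shows that the two cause-$j$ densities agree almost everywhere.

For (ii), choose a constant $c$ with $c\ge1+\max(\lambda_P,\lambda_Q)$ everywhere. Let $P_{-1}$ and $P_1$ have the failure hazards of $P$ and $Q$, and censoring hazards $c-\lambda_P$ and $c-\lambda_Q$. They have a common minimizer, and both have $Y(t)=e^{-ct}$. The hazards of $P_s$ are then affine in $s$, so
$$
S_s(t)=S(t)e^{-sd(t)},\qquad d(t)=\tfrac12\int_0^t(\lambda_Q-\lambda_P),
$$
where $S$ is the survival function under $P_0$.

Take another cause $j'\ne j$. Let $U$ have $u_j=-u_{j'}=\operatorname{sign}(w)Y$, with its other components zero. Adding $\epsilon U$ changes $\lambda_j$ by $\epsilon\operatorname{sign}(w)$ and leaves the all-cause hazard unchanged. By Lemma 1,
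$$
E\Big\{|w|\int_0^\tau(\tau-t)S(t)e^{-sd(t)}\,\mathrm dt\Big\}=\int\frac{\mu(\mathrm dz)}{1+sz}.
$$
The moments of $\mu$ are therefore
$$
m_k=\frac1{k!}E\Big\{|w|\int_0^\tau(\tau-t)S(t)d(t)^k\,\mathrm dt\Big\}.
$$
As $d$ is bounded, the series $\sum_km_k\omega^{-k-1}$ converges for every complex $\omega\ne0$ and is real for real $\omega$. By analytic continuation it equals $\int(\omega-z)^{-1}\mu(\mathrm dz)$ off $[-1,1]$. The Stieltjes inversion formula shows that $\mu$ is concentrated at zero. Thus $m_2=0$, which forces $d\equiv0$ and $S_P=S_Q$ almost surely.

Now give $P$ and $Q$ a common censoring law and apply (i). They have the same $F_j$, and hence the same $\lambda_j=F_j'/S$. ∎

### A.5 Proof of Theorem 3

If a counting process has subdensity $p$, the risk of its contrast $q$ is
$$
E\int_0^\tau(Y\alpha^2-2p\alpha)=E\int_0^\tau Y(\alpha-p/Y)^2+\text{constant}.
$$
When $R$ is replaced by $1$, so is $Y$. Also $E\{R(\tau)\mid A,X\}=Y(\tau)$. Each risk in Table 1 is thus a continuous quadratic function on $L^\infty$ with the stated unique minimizer. Since $Y$ is bounded away from zero, the minimizer is differentiable in every direction $U$. For the same reason, the excess risk bounds a positive multiple of the squared $L^2$ distance to the minimizer.

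Write $\bar\alpha(t)=\int_0^t\alpha$. Take $g=E(wm)$, with
$$
\text{(a)}\ \ m=\int_0^\tau e^{-\bar\alpha}\ \text{ or }\ \int_0^\tau(\tau-t)\beta e^{-\bar\alpha},\qquad
\text{(b)}\ \ m=ye^{\bar\alpha(\tau)},\qquad
\text{(c)}\ \ m=\int_0^\tau(\tau-t)\beta e^{\bar\alpha}.
$$
Each link is Fréchet differentiable on $L^\infty$ and equals its estimand at the minimizer. On bounded subsets of $L^\infty$, each is Lipschitz for the $L^2$ norm. This gives Assumption 3. ∎

### A.6 Lemma 3

For $p=(x,\gamma,y)\in\mathbb R^3$, define the vector fields $a(p)=(1,0,\gamma)$ and $e(p)=(0,0,1)$. For $u\in\{a,e\}$, put
$$
\Delta_u\Phi(p)=\Phi\{p+u(p)\}+\Phi\{p-u(p)\}-2\Phi(p).
$$
The next lemma rests on the familiar Heisenberg relation $[\partial_\gamma,\partial_x+\gamma\partial_y]=\partial_y$.

**Lemma 3.** *There is an absolute constant $C_0$ such that every convex function $\Phi$ on $(-9,9)^3$ satisfies*
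$$
\Big(\min_{[-1,1]^3}\Delta_e\Phi\Big)^2\le C_0\,\max_{[-4,4]^3}|\Phi|\ \max_{[-4,4]^3}\Delta_a\Phi .
$$

Proof of Lemma 3: The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures (Evans and Gariepy, 1992, Section 6.3). For continuous vector fields $u,u'$, let $\mathcal H_{u,u'}$ denote the measure $\sum_{i,k}u_iu_k'\,\partial_{ik}\Phi$. We use two identities. It suffices to check them for smooth $\Phi$, since they pass to convex $\Phi$ by mollification.

First, let $u\in\{a,e\}$, and let $\omega$ be smooth and supported in $[-4,4]^3$. Then
$$
\int\omega\,\Delta_u\Phi=\int\omega^u\,\mathrm d\mathcal H_{u,u},\qquad
\omega^u(p)=\int_{-1}^1(1-|s|)\,\omega\{p-su(p)\}\,\mathrm ds. \tag{3}
$$
This follows from Taylor's formula, because $u$ is constant along the line $p+su(p)$ and the map $p\mapsto p+su(p)$ preserves volume.

Second, let $\chi$ be a test function and $\xi=(0,\chi_y,-\chi_\gamma)$. Integration by parts gives
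$$
\int\mathrm d\mathcal H_{\xi,a}
=\int\big\{\chi_y(\Phi_{x\gamma}+\gamma\Phi_{y\gamma})-\chi_\gamma(\Phi_{xy}+\gamma\Phi_{yy})\big\}
=\int\chi\,\mathrm d\mathcal H_{e,e}, \tag{4}
$$
since the third derivatives cancel.

Fix a smooth probability density $\omega_1$ supported in $[-1,1]^3$, and take $\chi=\omega_1^e$. Its support lies in $\mathcal K=[-1,1]^2\times[-2,2]$. By (3), (4) and the Cauchy–Schwarz inequality,
$$
0\le\min_{[-1,1]^3}\Delta_e\Phi\le\int\chi\,\mathrm d\mathcal H_{e,e}\le\{\mathcal H_{\xi,\xi}(\mathcal K)\,\mathcal H_{a,a}(\mathcal K)\}^{1/2}.
$$
Fix a smooth $\omega_2\ge0$ that is supported in $[-4,4]^3$ and equals one on $[-3,3]^3$. Then $\omega_2^a=1$ on $\mathcal K$, so (3) gives $\mathcal H_{a,a}(\mathcal K)\le\int\omega_2\,\Delta_a\Phi$. Bounding the Hessian by its trace gives
$$
\mathcal H_{\xi,\xi}(\mathcal K)\le\sup|\xi|^2\int\Phi\sum_i\partial_{ii}\omega_2 .
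$$
These three inequalities prove the lemma. ∎

### A.7 Proof of Theorem 4

We first embed the setting of Lemma 3 in the model. For Lipschitz functions $S$ and $G$, let $P_{S,G}$ be the signed measure with failure subdensity $-S'G$, censoring subdensity $-SG'$, and mass $S(\tau)G(\tau)$ at $\tau$. It is bilinear in $(S,G)$.

Let $v$ be Lipschitz, with $v(0)=0$ and $v=0$ on an interval $[t_1,t_2]$, where $0<t_1<t_2<\tau$. Let $\zeta$ be zero before $t_1$, one after $t_2$, and linear in between. Put $\bar v=\zeta v$, the part of $v$ after the interval. Since $v\zeta'=0$ and $\zeta\bar v=\bar v$,
$$
P_{v,G\zeta}=P_{\bar v,G}=P_{\bar v,G\zeta}.
$$
Take $S(t)=G(t)=e^{-t}$, and for $c>0$ define the affine family
$$
P(x,\gamma,y)=P_{S,G}+cx\,P_{v,G}+c\gamma\,P_{S,G\zeta}+c^2y\,P_{\bar v,G}.
$$
Expanding by bilinearity shows that $P(x,\gamma,y)$ has failure and censoring survival functions
$$
S+cx\,v+\frac{c^2(y-x\gamma)}{1+c\gamma}\,\bar v
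\qquad\text{and}\qquad G(1+c\gamma\zeta). \tag{5}
$$
Given $\kappa>1$, all these laws lie in $\mathcal M_\kappa$ for $(x,\gamma,y)\in[-9,9]^3$ once $c$ is small. By (5), a step along $a$ adds $cv$ to the survival curve, and a step along $e$ adds $c^2\bar v/(1+c\gamma)$. Neither step changes the censoring law.

For a given loss, put $H(P)=\inf_\theta L(\theta,P)$ and $\Phi(p)=-H\{P(p)\}$. The function $\Phi$ is convex, as a supremum of affine functions.

Suppose now that the loss is strictly consistent for $(G,\Gamma(S))$, where $\Gamma$ is linear. We claim that
$$
\Gamma(v)=0\quad\Longrightarrow\quad\Gamma(\bar v)=0. \tag{6}
$$
If $\Gamma(v)=0$, the minimizer is constant along $a$, so $\Delta_a\Phi=0$. By Lemma 3, $\Delta_e\Phi(p)=0$ at some $p$. With $\theta=\theta_{P(p)}$ and $P_\pm=P(p\pm e)$, this says
$$
L(\theta,P_+)+L(\theta,P_-)=H(P_+)+H(P_-).
$$
So $\theta$ also minimizes the risk under $P_+$, and strict consistency gives (6).

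*Part (ii).* If $\mathcal T\ne[0,\tau]$, its complement contains an interval. Inside that interval, let $v$ consist of two separated bumps of equal area and opposite sign. Then $\int_0^tv=0$ for every $t\in\mathcal T$, but $\int_0^\tau\bar v\ne0$. This contradicts (6). If $\mathcal T=[0,\tau]$, the summary is equivalent to $(\lambda^C,\lambda)$, and $q(\alpha;N^C,R)+q(\beta;N,R)$ is strictly consistent.

*Part (i), sufficiency.* The moments are equivalent to survival probabilities $s_i=S(t_i)$. Writing $\alpha$ for the hazard of the candidate $G$, the loss
$$
q(\alpha;N^C,R)+\sum_i\{R(t_i)-s_iG(t_i)\}^2
$$
is strictly consistent.

*Part (i), necessity.* Here $\Gamma_i(v)=-\int_0^\tau f_iv'$. Let $\mathcal F$ be the span of the $f_i$. Fix $f\in\mathcal F$ and $0<t<t'<\tau$. Let $u$ be bounded, zero on $(t,t')$, and orthogonal to $\mathcal F_t=\mathcal F+\mathbb R1_{[0,t]}$. Then $v=\int_0^\cdot u$ vanishes on $[t,t']$, and $\Gamma(v)=0$. By (6), $\Gamma(v-\bar v)=0$, so $\int_0^tfu=0$.

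Since $u$ was arbitrary, $f1_{[0,t]}$ agrees with some element of $\mathcal F_t$ almost everywhere outside $(t,t')$. The sets of such elements are nonempty finite-dimensional affine spaces that decrease as $t'\downarrow t$, so they are eventually constant. Therefore
$$
(f-c_t)1_{[0,t]}\in\mathcal F\quad\text{for some constant }c_t. \tag{7}
$$

Suppose that $f$ is essentially nonconstant on each of $k+1$ disjoint intervals ending before $\tau$. Applying (7) at their right endpoints gives $k+1$ elements of $\mathcal F$. Each is nonzero on an interval where the earlier ones vanish, so they are linearly independent, which is impossible. Thus $f$ is essentially constant near all but finitely many points. It is a step function, $f=\sum_ia_i1_{[0,t_i]}$ with $a_i\ne0$ and $0<t_i\le\tau$.

The elements of $\mathcal F$ have finitely many jump points in total. If $t$ is not one of them, the function in (7) has no jump at $t$, so it equals $\sum_{t_i<t}a_i1_{[0,t_i]}$. Taking differences of these partial sums and of $f$ shows that every $1_{[0,t_i]}$ lies in $\mathcal F$. Hence $\mathcal F$ is spanned by such indicators. ∎

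### A.8 Proof of Theorem 5

*Lower bound.* Use the family (5), with $v$ made of two separated bumps of equal area and opposite sign. Let $|\ell|\le M$ and $\delta=\delta(\ell)\ge0$. Then $|\Phi|\le M$, and the definition of the defect gives
$$
L(\theta_P,P)-\delta\le H(P)\le L(\theta_P,P).
$$
The truth $\theta_P$ is constant along $a$, so $\Delta_a\Phi\le2\delta$.

For $p\in[-1,1]^3$, put $P=P(p)$ and $P_\pm=P(p\pm e)$. By (5), $|r_{P_\pm}-r_P|\ge d_0$ for a constant $d_0>0$ depending only on $\kappa$ and $\tau$. Therefore
$$
2H(P)\ge L(\theta_P,P_+)+L(\theta_P,P_-)-2\delta\ge H(P_+)+H(P_-)+2d_0^2-4\delta ,
$$
that is, $\Delta_e\Phi(p)\ge2d_0^2-4\delta$. If $\delta\le d_0^2/4$, Lemma 3 gives $d_0^4\le2C_0M\delta$. Otherwise $\delta>d_0^2/(4M)$, because $M\ge1$. In both cases $\delta\ge c_1/M$.

*Upper bound.* For a candidate $G$ with hazard $\alpha$, put $Z_G=\int_0^\tau R/G$. For $\Omega>0$, consider
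$$
\ell=\Omega\,q(\alpha;N^C,R)+(r-Z_G)^2 .
$$
Below, $C_1$ and $C_2$ depend only on $\kappa$ and $\tau$. We have $|\ell|\le C_1(\Omega+1)$ and $E_PZ_{G_P}=r_P$.

Let $d=\|\alpha-\lambda_P^C\|_{L^2[0,\tau]}$. Relative to the truth, the first term raises the risk by at least $\Omega e^{-2\kappa\tau}d^2$. Also $|Z_G-Z_{G_P}|\le\tau^{3/2}e^{\kappa\tau}d$, and $r$, $Z_G$ and $Z_{G_P}$ are bounded. Hence
$$
E_P(r-Z_G)^2\ge E_P(r-Z_{G_P})^2-C_2d=(r-r_P)^2+E_P(r_P-Z_{G_P})^2-C_2d .
$$
It follows that
$$
\delta(\ell)\le\sup_{d\ge0}\big(C_2d-\Omega e^{-2\kappa\tau}d^2\big)=\frac{C_2^2e^{2\kappa\tau}}{4\Omega}.
$$
For $M\ge2C_1$, take $\Omega=M/(2C_1)$. For $M<2C_1$, the zero loss has defect at most $\tau^2\le2C_1\tau^2/M$. ∎
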